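# Partial Sharing With Hidden Selection Matrices: Exact Privacy Exponents Against an Eavesdropper

Claude

*Autonomous unpublished manuscript*

***Abstract*—Partial sharing reduces communication in distributed learning by transmitting only some entries of a vector. When the selection is secret, an eavesdropper sees these entries in order but not their positions. This paper determines the resulting privacy when a standard Gaussian vector of length $L$ is sent repeatedly. Each message contains each entry independently with a fixed probability $p\in(0,1)$ and carries fresh Gaussian noise of constant variance $\sigma^2$. Let $\sigma\to\infty$ with $\exp((\log\sigma)^\theta)\le L\le\sigma^{1/\theta}$ for a fixed $\theta\in(0,1)$. A neighbor that knows the selection needs on the order of $\sigma^2$ messages. We prove that the eavesdropper needs $\sigma^{(2+o(1))\log_2\log L}$. If the constant 2 is lowered, its mean squared error tends to the prior variance, and if it is raised, the error tends to zero. When also $L=\sigma^{o(1)}$, we show that $\sigma^\alpha$ messages, with $2k<\alpha<2k+2$ for a fixed integer $k\ge1$, reveal $L^{1-2^{-k}+o(1)}$ nats. Neither exponent depends on $p$.**

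***Index Terms*—Distributed learning, eavesdropping, partial sharing, privacy preservation, trace reconstruction.**

## I. Introduction

Agents in a distributed learning network must limit both what they transmit and what others can infer from it. Partial sharing addresses the first requirement by sending a subset of the entries of a vector [2], and noise injection addresses the second [3]. Gogineni, Moradi, Venkategowda, and Werner [1] combine the two. They observe that an external eavesdropper who does not know the selection matrices cannot tell which entries it has intercepted, and they argue, without a quantitative analysis, that no information then leaks. Analyses of partial exchange such as [4] instead give the transmitted coordinates to the adversary. This raises a basic question: how much privacy does hiding the positions add to the noise?

Recovering a sequence from random subsequences is known as trace reconstruction [5]. For noiseless binary strings of length $L$, generating functions gave subexponential sample bounds [6]–[8], and a multiscale argument recently gave a quasipolynomial one [9]. The best worst-case bounds we know of are $\exp(O(\log^3L\,(\log\log L)^6))$ [10] and $L^{\Omega(\log\log L)}$ [11], and they do not match. Random binary strings need only subpolynomially many traces [12]. Ordered unlabeled samples of real signals are studied in [13] under a linear signal model. At high noise, the closest solved problem is multi-reference alignment, where the hidden operation is a cyclic shift. There, three moments determine a generic signal, and the sample complexity scales as $\sigma^6$ [14], [15].

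This paper shows that a hidden selection behaves differently from a hidden shift. We consider a fixed Gaussian vector, a fresh random selection in each message, and noise of constant variance $\sigma^2\to\infty$. For $\exp((\log\sigma)^\theta)\le L\le\sigma^{1/\theta}$, no fixed power of $\sigma$ suffices, and reconstruction has a sharp threshold at
$$N=\sigma^{(2+o(1))\log_2\log L}$$
messages (Theorem 4). When also $L=\sigma^{o(1)}$, successive factors of $\sigma^2$ in the number of messages raise the leakage through $L^{1/2},L^{3/4},L^{7/8},\dots$, up to factors $L^{o(1)}$ (Theorem 3). To our knowledge, neither exponent was previously known. These results do not improve the worst-case bounds for binary strings.

Several of our tools are borrowed. The moment identity is of the type used in [6]–[8], the control of divergence by moments follows [15], and the passage from a covering to an information bound is from [16]. Moving between a length scale and its square root is the strategy of [9]. Exponentially weighted tuple statistics and chains of frequencies appear in [10], and frequency marching in [17]. In [9], [10], the order of the statistics is multiplied by up to three or four at each scale. Here it increases by one, and a new covering argument shows that this rate is optimal.

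Section II formulates the problem. Section III bounds the leakage from above, and Section IV constructs an estimator for the eavesdropper. Section V derives the privacy exponents and relates them to distributed protocols. Section VI concludes.

*Mathematical notation:* Logarithms are natural unless a base is shown, and $\mathrm i=\sqrt{-1}$. Finite sequences are extended by zero, $*$ denotes convolution, and $\hat f(\nu)=\sum_if(i)e^{-\mathrm i\nu i}$. The Kullback–Leibler divergence is $\mathsf D(\cdot\|\cdot)$. Unless stated otherwise, the positive constants $C,c$ depend only on $p$ and may change between occurrences.

## II. Background and Problem Formulation

An agent sends $N$ messages about a private vector $\mathbf w\in\mathbb R^L$. For each message, a selection matrix picks positions $s_1<\dots<s_R$, and the agent transmits
$$y_j=w_{s_j}+\sigma\nu_j,\qquad j=1,\dots,R. \tag{1}$$
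Its neighbors know the positions. The eavesdropper knows the model but observes only the lists $(y_1,\dots,y_R)$, denoted jointly by $Y^N$. We use the following assumptions.

**A1:** Each position is selected with a fixed probability $p\in(0,1)$, independently across positions and messages and independently of $\mathbf w$. We write $q=1-p$.

**A2:** The noise samples are i.i.d. $\mathcal N(0,1)$ and independent of everything else.

**A3:** $\mathbf w\sim\mathcal N(\mathbf 0,\mathbf I_L)$.

This model isolates the effect of hiding the positions. It uses stochastic selection, which [1] mentions as an alternative to its circular schedule, and its noise does not decay. Remark 2 discusses these differences.

As in [1], privacy is measured by the adversary's mean squared error. We also consider the information leakage:
$$\mathcal E=\tfrac1L\,\mathrm E\big\|\mathbf w-\mathrm E[\mathbf w\mid Y^N]\big\|^2,\qquad \mathcal I=I(\mathbf w;Y^N).$$
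Under A3, the Gaussian rate-distortion bound gives
$$e^{-2\mathcal I/L}\le\mathcal E\le1. \tag{2}$$
A neighbor, by contrast, attains vanishing error by averaging as soon as $N/\sigma^2\to\infty$.

For $\mathbf x\in\mathbb R^\ell$ and positive integers $\mathbf a=(a_1,\dots,a_r)$ with sum $|\mathbf a|$, define
$$F^{\mathbf a}_{\mathbf x}(\zeta_0,\dots,\zeta_r)=\sum_{1\le i_1<\dots<i_r\le\ell}\ \prod_{l=1}^r x_{i_l}^{a_l}\prod_{l=0}^r\zeta_l^{g_l},$$
where $g_l=i_{l+1}-i_l-1$ are the gaps, with $i_0=0$ and $i_{r+1}=\ell+1$. For a message about $\mathbf x$, put $j_0=0$ and $j_{r+1}=R+1$. Then
$$\mathrm E\sum_{1\le j_1<\dots<j_r\le R}\ \prod_{l=1}^r x_{s_{j_l}}^{a_l}\prod_{l=0}^r z_l^{\,j_{l+1}-j_l-1}=p^rF^{\mathbf a}_{\mathbf x}(q+pz_0,\dots,q+pz_r). \tag{3}$$
Indeed, positions $i_1,\dots,i_r$ are all selected with probability $p^r$, and the number selected from a gap of length $g$ has generating function $(q+pz)^g$. The unit circle in $z$ corresponds to the circle $\Gamma=\{\zeta:|\zeta-q|=p\}$.

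## III. Upper Bound on the Leakage

We first show that at high noise the messages depend on $\mathbf x$ essentially through low-order moments. We then show that these moments have few effective degrees of freedom. Throughout this section, $k\ge1$, $n=2^m\ge2$, $\ell\le n$, and $6n^3\le\sigma^2$. The law of one message about $\mathbf x$ is $P_{\mathbf x}$.

### A. Reduction to Moments

**Lemma 1:** Let $\mathbf x,\mathbf x'\in[-n,n]^\ell$. Suppose that $|F^{\mathbf a}_{\mathbf x}-F^{\mathbf a}_{\mathbf x'}|\le\delta$ on $\Gamma^{r+1}$ whenever $|\mathbf a|\le k$. Then
$$\mathsf D(P_{\mathbf x}\|P_{\mathbf x'})\le14\,(3n^3/\sigma^2)^{k+1}+4(n+1)^{k+1}\delta .$$

*Proof:* The length $R$ has the same law under both vectors, so we condition on it. Let $\mathbf v=(x_{s_j}/\sigma)_{j\le R}$, so that $\|\mathbf v\|^2\le\rho:=n^3/\sigma^2\le1/6$. The density of the message divided by $\sigma$, relative to the standard Gaussian law, is
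$$f(\mathbf y)=\mathrm E\,e^{\langle\mathbf y,\mathbf v\rangle-\|\mathbf v\|^2/2}=\sum_{\boldsymbol\alpha}\frac{\mu_{\boldsymbol\alpha}}{\sigma^{|\boldsymbol\alpha|}\boldsymbol\alpha!}H_{\boldsymbol\alpha}(\mathbf y).$$
Here $\mu_{\boldsymbol\alpha}=\mathrm E[\prod_jx_{s_j}^{\alpha_j}\mid R]$, and the $H_{\boldsymbol\alpha}$ are the Hermite polynomials, with $\|H_{\boldsymbol\alpha}\|_2^2=\boldsymbol\alpha!$. Primes denote the same quantities for $\mathbf x'$.

Jensen's inequality gives $f'(\mathbf y)\ge e^{\langle\mathbf y,\mathrm E\mathbf v'\rangle-\rho/2}$, so $\|1/f'\|_2\le e^{3\rho/2}\le2$. Gaussian hypercontractivity [18] states that $\|g\|_4^2\le\sum_d3^d\|g_d\|_2^2$, where $g_d$ is the Hermite component of degree $d$. The conditional divergence is at most the $\chi^2$ divergence, which is at most
$$\|f-f'\|_4^2\,\|1/f'\|_2\le2\sum_{\boldsymbol\alpha}\frac{(3/\sigma^2)^{|\boldsymbol\alpha|}}{\boldsymbol\alpha!}(\mu_{\boldsymbol\alpha}-\mu'_{\boldsymbol\alpha})^2.$$
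Since $|\mu_{\boldsymbol\alpha}-\mu'_{\boldsymbol\alpha}|\le2n^{|\boldsymbol\alpha|}$, the terms with $|\boldsymbol\alpha|>k$ contribute at most $8\sum_{d>k}(3\rho)^d/d!\le14(3\rho)^{k+1}$.

There are at most $(n+1)^k$ other terms, and each contributes at most $4|\mu_{\boldsymbol\alpha}-\mu'_{\boldsymbol\alpha}|$. For $\boldsymbol\alpha\ne\mathbf0$, the number $\Pr(R)\mu_{\boldsymbol\alpha}$ is a coefficient of the polynomial (3). Cauchy's estimate on the unit torus therefore gives $\Pr(R)|\mu_{\boldsymbol\alpha}-\mu'_{\boldsymbol\alpha}|\le\delta$. Averaging over $R$ completes the proof. ■

### B. Degrees of Freedom of the Moments

**Lemma 2:** Let $\Lambda\ge\max\{20,m,k\}$ be an integer. The cube $[-n,n]^\ell$ can be partitioned into at most $\exp(n^{1-2^{-k}}\Lambda^{Ck})$ classes such that any two vectors in one class satisfy the hypothesis of Lemma 1 with $\delta=n^{Ck}e^{-\Lambda}$.

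*Proof:* Dividing $\mathbf x$ by $n^2$ changes $F^{\mathbf a}_{\mathbf x}$ by a factor of at most $n^{2k}$. We may therefore assume $\|\mathbf x\|_1\le1$.

*1) Gap kernels:* On $\Gamma$ we have $|\zeta|^2=1-(q/p)|1-\zeta|^2$, and hence
$$|\zeta|^g\le\exp\big(-q|1-\zeta|^2g/(2p)\big). \tag{4}$$
For integers $b\ge1$ and $s,d\ge0$, define
$$f_{b,s,d}(g)=\mathbf 1\{0\le g-sb<b\}\binom{g-sb}{d}\frac{d!}{b^d}\in[0,1].$$
The binomial theorem gives
$$\zeta^g=\sum_{s,d}\frac{\zeta^{sb}\,(b(\zeta-1))^d}{d!}\,f_{b,s,d}(g). \tag{5}$$
If $b|1-\zeta|\le2$, dropping the terms with $d\ge\Lambda$ changes this sum by at most $e^{-\Lambda}$.

Define the *scale* of $\zeta\in\Gamma$ as the largest integer $\lambda\in[0,m]$ with $2^\lambda|1-\zeta|\le2$. If $\lambda<m$ and $b=2^\lambda$, then $b|1-\zeta|>1$. By (4), $|\zeta|^g\le e^{-\Lambda}$ for $g\ge(2p/q)\Lambda b^2$. Thus $\zeta^g$ is within $e^{-\Lambda}$ of a combination of the functions $f_{b,s,d}$ with $s<(2p/q)\Lambda b$ and $d<\Lambda$. We call these the *fine functions of scale $\lambda$*. There are at most $C2^\lambda\Lambda^2$ of them.

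*2) Cells:* Let $\Lambda_*=\lceil p/q\rceil\Lambda$. Cut $\{1,\dots,\ell\}$ at distances $d_0,d_1,\dots$ from each end, where
$$d_0=0,\qquad d_{t+1}=d_t+\max\{1,\lfloor\sqrt{d_t/\Lambda_*}\rfloor\}.$$
Once $d_t\ge4\Lambda_*$, each step increases $\sqrt{d_t}$ by at least $1/(6\sqrt{\Lambda_*})$. There are therefore at most $C\Lambda\sqrt n$ cuts.

Put $\beta_0=\lfloor m2^{-k}\rfloor$. For each integer $\beta\in[\beta_0,m/2]$, cut also at the multiples of $2^\beta$. This gives at most $C\Lambda n2^{-\beta}$ *cells of level $\beta$*.

A cell of length $B$ at distance $d$ from an end satisfies $B=1$ or $d\ge\Lambda_*B^2$. By (4), every $\zeta\in\Gamma$ then satisfies
$$B|1-\zeta|\le2\quad\text{or}\quad|\zeta|^d\le e^{-\Lambda}. \tag{6}$$
The *coarse functions* of the cell are $f_{B,0,d'}$ with $d'<\Lambda$.

*3) Features:* A feature of a level-$\beta$ cell is a sum
$$\sum_{i_1<\dots<i_s\text{ in the cell}}\ \prod_{l=1}^sx_{i_l}^{a_l}\prod_{l=0}^sf_l(g_l),\qquad s\ge1,\quad|\mathbf a|\le k, \tag{7}$$
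with gaps measured within the cell. Each $f_l$ is coarse, or fine of scale less than $\beta$. We require that the scales of the fine functions sum to at most $\beta-\beta_0$.

A cell has at most $2^{\beta-\beta_0}\Lambda^{Ck}$ features. Over all cells and levels, there are at most $n2^{-\beta_0}\Lambda^{Ck}\le2n^{1-2^{-k}}\Lambda^{Ck}$. Each feature lies in $[-1,1]$. Quantizing all of them with step $e^{-\Lambda}$ gives a partition of the required size.

*4) Choice of level:* Fix $\mathbf a$ and $\zeta_0,\dots,\zeta_r\in\Gamma$. Start from $\beta=\beta_0$ and go through the scales of $\zeta_1,\dots,\zeta_{r-1}$ in increasing order. As long as the next scale is less than $\beta$, add it to $\beta$. Each addition at most doubles $\beta$, so we end with
$$\beta\le2^{k-1}\beta_0\le m/2 .$$
The scales below the final $\beta$ are exactly those that were added, and they sum to $\beta-\beta_0$.

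*5) Approximation:* Let $\mathbf G_i$ be the matrix indexed by $0,\dots,r$ with diagonal $(1,\zeta_1,\dots,\zeta_{r-1},1)$ and with $(l-1,l)$ entry $x_i^{a_l}$. Multiply that entry by $\zeta_0^{i-1}$ if $l=1$, and by $\zeta_r^{\ell-i}$ if $l=r$. All other entries are zero. Then
$$F^{\mathbf a}_{\mathbf x}=(\mathbf G_1\cdots\mathbf G_\ell)_{0,r}.$$
The maximum row-sum norm of $\mathbf G_i$ is at most $1+|x_i|$, so every subproduct has norm at most $e$.

Group the factors by cells of level $\beta$. The diagonal of a cell's product does not depend on $\mathbf x$. Each entry above the diagonal has the form (7), with the $f_l$ replaced by kernels of two kinds.

- An interior kernel is $\zeta_l^g$ with $1\le l\le r-1$. It is approximated by fine functions if the scale of $\zeta_l$ is less than $\beta$. Otherwise, (5) with $b=B\le2^\beta$ approximates it by coarse functions.
- An end kernel is $\zeta_0^{d+g}$ or $\zeta_r^{d+g}$, where $d$ is the distance from the cell to the corresponding end. By (5) and (6), it is approximated by coarse functions or by zero.

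In each case the error is at most $e^{-\Lambda}$, and the coefficients have absolute sum at most $e^2n$. By step 4, every resulting product defines a feature. For two vectors in one class, the cell matrices therefore differ entrywise by at most $n^{Ck}e^{-\Lambda}$. Telescoping over the at most $n$ cells proves the lemma. ■

**Theorem 1:** Let A1 and A2 hold. For any random vector with $\|\mathbf w\|_\infty\le n$,
$$\mathcal I\le\Big\lceil\frac Ln\Big\rceil\Big[n^{1-2^{-k}}(k\log\sigma)^{Ck}+CN\Big(\frac{3n^3}{\sigma^2}\Big)^{k+1}\Big]. \tag{8}$$
Under A3 in place of the bound on $\mathbf w$, (8) holds with $Ne^{-n^2/4}$ added inside the brackets.

*Proof:* Split $\mathbf w$ into $\lceil L/n\rceil$ blocks of length at most $n$, and tell the eavesdropper where each block starts in each message. The blocks then pass through independent channels, so it suffices to bound the information about one block $\mathbf x$.

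Apply Lemma 2 with $\Lambda=\lceil C'k\log\sigma\rceil$. For large enough $C'$, the second term in Lemma 1 is at most $\sigma^{-2(k+1)}$. Choose one representative in each class, and let $\mathbf x'$ represent $\mathbf x$. Comparing $P_{\mathbf x}^{\otimes N}$ with the uniform mixture over representatives bounds the information by
$$\log(\text{number of representatives})+N\,\mathrm E\,\mathsf D(P_{\mathbf x}\|P_{\mathbf x'}).$$
Lemmas 1 and 2 now give (8).

Under A3, represent every vector outside the cube by $\mathbf 0$. Convexity gives $\mathsf D(P_{\mathbf x}\|P_{\mathbf 0})\le\|\mathbf x\|^2/(2\sigma^2)$. By Cauchy–Schwarz, these vectors add at most $N(3n^2\cdot2ne^{-n^2/2})^{1/2}/(2\sigma^2)\le Ne^{-n^2/4}$. ■

## IV. Reconstruction by the Eavesdropper

**Theorem 2:** Let A1–A3 hold and $\sigma\ge1$. There is a constant $C$ such that the following hold for large $L$, uniformly in $\sigma$.

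(i) If $N\ge L^C\sigma^{2\log_2\log_2L}$, then $\mathcal E\le1/\log L$.

(ii) If $k\ge1$ is fixed and $N\ge L^C\sigma^{2k}$, then $\mathcal I\ge L^{1-2^{-k}-o(1)}$.

The proof occupies this section. The eavesdropper chooses a vector $\mathbf w'$ that fits the empirical moments. We show that $\mathbf w'$ agrees with $\mathbf w$ on successively wider frequency bands. Each stage uses one more order of moments and roughly takes the square root of the bandwidth. We make no claim of computational efficiency.

### A. Parameters and Estimator

Set $W=\log L$ and $\kappa=C_0\lceil\log\log L\rceil$. Define
$$h_1=\lceil\sqrt L\rceil,\qquad h_{j+1}=\lceil\sqrt{\kappa h_j}\rceil,$$
and let $J$ be the first index with $h_J\le1000\kappa$. Induction gives
$$\max\{\kappa,L^{2^{-j}}\}\le h_j\le4\kappa L^{2^{-j}}.$$
Hence $J\to\infty$ and $J+1\le\log_2\log_2L$. Also, $h_{j+1}\le h_j/16$ for $j<J$.

Let $\Lambda_j=\Lambda:=2\lceil C_1\log L\rceil$ for $j<J$, and $\Lambda_J=2\lceil(\log\log L)^2\rceil$. The constant $C_1$ is chosen in Section IV-E. Put
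$$\Omega_j=100/h_j,\qquad D_j=\Lambda_jh_j,\qquad P_j=3D_j,$$
with $\Omega_{J+1}=\pi$ and $P_0=L$. Define
$$\gamma_j=16\Omega_{j+1}^2/p,\qquad Z_j=\{e^{-\gamma_j+\mathrm i\varphi}:|\varphi|\le2\Omega_{j+1}\}\qquad(j<J),$$
together with $\gamma_J=p$ and $Z_J=\{\zeta:|\zeta-q|\le p/2\}$. For $j<J$ we have $\gamma_jD_j\le16\cdot10^4\Lambda/(p\kappa)$. We can therefore fix $C_0=C_0(p)$ so that
$$\sum_{j<J}9\gamma_jD_j\le\Lambda/2. \tag{9}$$

Every $\zeta\in Z_j$ satisfies
$$|\zeta|\le1-\gamma_j/2,\qquad|\zeta-q|/p\le1-\gamma_j/8. \tag{10}$$
This is immediate for $j=J$. For $j<J$, $\gamma_j$ is small, and $|\zeta-q|^2\le(e^{-\gamma_j}-q)^2+\varphi^2\le p^2-p\gamma_j/4$.

For a list $\boldsymbol\zeta$ of complex numbers, define a sequence $t_{\mathbf x}[\boldsymbol\zeta]$ recursively by
$$t_{\mathbf x}[\emptyset]=\mathbf x,\qquad t_{\mathbf x}[\zeta,\boldsymbol\zeta](i)=x_i\sum_{g\ge1}\zeta^{g-1}\,t_{\mathbf x}[\boldsymbol\zeta](i+g).$$
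Take $k=J+1$ for part (i), and the given $k<J$ for part (ii). For $j\le k$, let $\mathcal Z_j$ consist of the empty list and all lists $(\zeta_j,\dots,\zeta_{j'})$ with $j\le j'\le k-1$ and $\zeta_l\in Z_l$.

If $\|\mathbf x\|_\infty\le W$ and $\boldsymbol\zeta\in\mathcal Z_j$, then (10) gives
$$\|t_{\mathbf x}[\boldsymbol\zeta]\|_\infty\le M_j:=W\prod_{l=j}^J(2W/\gamma_l).$$
Since $1/\gamma_l\le h_l^2$, we have $\log M_j\le2^{2-j}\log L+O((\log\log L)^2)$. Consequently,
$$\prod_{j\le J}(M_jh_j\log L)\le L^{C}, \tag{11}$$
with $C$ independent of $C_1$.

The eavesdropper estimates the quantities
$$S_{\mathbf w}(\nu,\boldsymbol\zeta)=\sum_ie^{\mathrm i\nu(i-1)}t_{\mathbf w}[\boldsymbol\zeta](i),\qquad|\nu|\le\Omega_1,\quad\boldsymbol\zeta\in\mathcal Z_1.$$
Each equals $F^{(1,\dots,1)}_{\mathbf w}(e^{\mathrm i\nu},\boldsymbol\zeta,1)$ for an order $r\le k$. Noise samples at distinct indices are independent and centered. Thus (3) expresses $S_{\mathbf w}$ as a linear combination of the moments $\mathrm E[y_{j_1}\cdots y_{j_r}]$, with messages padded by zeros. Let $\widehat S$ be the same combination of empirical moments.

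The parameter $z_0=(e^{\mathrm i\nu}-q)/p$ satisfies $|z_0|^L\le(1+\nu^2/p^2)^{L/2}\le C$. Take the supremum of each coefficient's modulus over $(\nu,\boldsymbol\zeta)$. By (10) and (11), these suprema sum to at most $L^C$. Given $\|\mathbf w\|_\infty\le W$, each empirical moment has mean absolute error at most $(\sigma^2+W^2)^{r/2}/\sqrt N$. Hence
$$\mathrm E\sup|\widehat S-S_{\mathbf w}|\le L^C\sigma^k/\sqrt N.$$
If $N\ge L^{C'}\sigma^{2k}$ with $C'$ large enough in terms of $p$ and $C_1$, the supremum is at most $e^{-\Lambda}/2$ with probability at least $1-1/L$.

Let $\mathbf w'\in[-W,W]^L$ minimize $\sup|\widehat S-S_{\mathbf w'}|$. With probability at least $1-2/L$,
$$\|\mathbf w\|_\infty\le W\quad\text{and}\quad\sup|S_{\mathbf w}-S_{\mathbf w'}|\le e^{-\Lambda}. \tag{12}$$
We work on this event.

### B. Windows and Induction Hypothesis

Fix a position $i_*$ at distance at least $5D_1$ from both ends. Let $\chi_j$ be the convolution of $\mathbf 1_{[0,2D_j]}$ with $\Lambda_j$ copies of the uniform distribution on $\{0,\dots,h_j-1\}$. It takes values in $[0,1]$, is supported in $[0,3D_j)$, and equals 1 on $[D_j,2D_j]$. For real $\gamma$ and $\varphi$,
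$$\Big|\sum_i\chi_j(i)e^{(\gamma+\mathrm i\varphi)i}\Big|\le3D_je^{3|\gamma|D_j}\times\begin{cases}e^{-\Lambda_j},&\operatorname{dist}(\varphi,2\pi\mathbb Z)\ge\Omega_j/4,\\1,&\text{otherwise.}\end{cases} \tag{13}$$
To see the first case, note that $|1-e^{\gamma+\mathrm i\varphi}|\ge|\varphi|/\pi$ for $|\varphi|\le\pi$. Each uniform factor then has transform at most $(8\pi/100)e^{|\gamma|h_j}\le e^{|\gamma|h_j-1}$.

Define the windows
$$u_j(i)=\chi_j(i-i_*+9D_j/2),\qquad v_j(i)=\chi_j(i-i_*+3D_j/2),$$
and let $v_0=\mathbf 1_{[1,L]}$. The support of $u_j$ lies strictly to the left of that of $v_j$. Moreover, $v_j=1$ within distance $D_j/2$ of $i_*$. Since $D_j\le D_{j-1}/16$ for $j\ge2$, both stage-$j$ windows lie where $v_{j-1}=1$. For $j=1$, this follows from the choice of $i_*$.

Let $\mathcal G_j=\{\omega\in(2\pi/P_j)\mathbb Z:|\omega|\le\Omega_{j+1}\}$. The induction hypothesis is
$$(\mathrm H_j):\quad\Big|\sum_iv_{j-1}(i)e^{\mathrm i\nu i}\big(t_{\mathbf w}[\boldsymbol\zeta]-t_{\mathbf w'}[\boldsymbol\zeta]\big)(i)\Big|\le\Delta_j\quad\text{for all }\nu\in\mathcal G_{j-1},\ \boldsymbol\zeta\in\mathcal Z_j.$$
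By (12), $(\mathrm H_1)$ holds with $\Delta_1=e^{-\Lambda}$.

Any $f$ supported within the support of $u_j$ equals $v_{j-1}$ times its discrete Fourier series of period $P_{j-1}$. Splitting that series at frequency $\Omega_j$, we obtain from $(\mathrm H_j)$ that
$$\Big|\sum_if(i)\big(t_{\mathbf w}[\boldsymbol\zeta]-t_{\mathbf w'}[\boldsymbol\zeta]\big)(i)\Big|\le\Delta_j\|f\|_1+2P_{j-1}M_j\sup_{\Omega_j<|\nu|\le\pi}|\hat f(\nu)|. \tag{14}$$

### C. Products of Windowed Transforms

Fix a stage $j$, and drop this index from $u,v,D,\gamma$. Define
$$U(\omega)=\sum_iu(i)e^{-\mathrm i\omega i}w_i,\qquad T(\omega)=\sum_iv(i)e^{\mathrm i\omega i}\,t_{\mathbf w}[\boldsymbol\zeta](i),\quad\boldsymbol\zeta\in\mathcal Z_{j+1}.$$
Write $V$ for $T$ when the list is empty, and use primes for $\mathbf w'$. We claim that $(\mathrm H_j)$ implies
$$|U(0)-U'(0)|\le\delta_j \tag{15}$$
and, if $j\le k-1$,
$$|U(\omega)T(\tilde\omega)-U'(\omega)T'(\tilde\omega)|\le\delta_j \tag{16}$$
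for equal or adjacent $\omega,\tilde\omega\in\mathcal G_j$. Here
$$\delta_j=9D^2e^{9\gamma D}\big(\Delta_j+2P_{j-1}M_je^{-\Lambda}\big)\quad(j<J),\qquad\delta_J=e^{-\Lambda_J}(\log L)^C,$$
and for $j=J$ we assume $\Delta_J\le1/L$.

Inequality (15) is (14) with $f=u$, combined with (13). For $j=J$, we also use that $D_J$, $P_{J-1}$ and $M_J$ are at most $(\log L)^C$. It remains to prove (16). Note that $|\omega-\tilde\omega|\le\Omega_j/4$.

*1) Stages $j<J$:* Let $b=i_*-3D/2$, and write
$$v(i)e^{\gamma(i-b)}=\frac1{2\pi}\int_{-\pi}^\pi\phi(\xi)e^{\mathrm i\xi i}\,d\xi .$$
The function $\phi$ is bounded by (13). Because $u$ lies to the left of $v$,
$$U(\omega)T(\tilde\omega)=\frac1{2\pi}\int_{-\pi}^\pi\phi(\xi)\,\zeta_\xi\sum_if_\xi(i)\,t_{\mathbf w}[\zeta_\xi,\boldsymbol\zeta](i)\,d\xi,$$
where
$$\zeta_\xi=e^{-\gamma+\mathrm i(\tilde\omega+\xi)},\qquad f_\xi(i)=u(i)e^{-\gamma(i-b)}e^{\mathrm i(\tilde\omega+\xi-\omega)i}.$$
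The same identity holds for $\mathbf w'$, and $\|f_\xi\|_1\le3De^{3\gamma D}$.

If $|\xi|\le\Omega_j/4$, then $(\zeta_\xi,\boldsymbol\zeta)\in\mathcal Z_j$. Also, (13) gives $|\hat f_\xi(\nu)|\le3De^{6\gamma D}e^{-\Lambda}$ for $\Omega_j<|\nu|\le\pi$. By (14), the two integrands differ by at most $\delta_j$.

If $|\xi|>\Omega_j/4$, then $|\phi(\xi)|\le3De^{3\gamma D}e^{-\Lambda}$. The bound $M_j$ still applies, because it uses only $|\zeta_\xi|$. The integrands again differ by at most $\delta_j$, which proves (16).

*2) Stage $J$:* Here $T=V$. For $\nu\in\mathcal G_{J-1}$, define
$$c_g=\sum_iv_{J-1}(i)e^{\mathrm i\nu i}(w_iw_{i+g}-w_i'w'_{i+g}),\qquad\Psi(\zeta)=\sum_{g\ge1}c_g\zeta^{g-1}.$$
By $(\mathrm H_J)$, $|\Psi|\le1/L$ on $Z_J$. On the disk $|\zeta|<1-p/4$, we have $|\Psi|\le8P_{J-1}W^2/p\le(\log L)^C$.

We use the following consequence of the two-constants theorem [19]. If a holomorphic function on a disk is bounded by $M$, and by $\varepsilon M$ on a fixed closed subdisk, where $\varepsilon\le1$, then it is bounded by $\varepsilon^cM$ on any fixed compact subset. The exponent $c>0$ depends only on the three sets.

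Apply this on the circle $|\zeta|=1/2$. Cauchy's estimate gives $|c_g|\le2^gL^{-c}(\log L)^C$. Since $D=O((\log\log L)^3)$, it follows that $|c_g|\le L^{-c/2}$ for $g\le6D$. Thus (14) holds for the sequences $w_iw_{i+g}$ and $w'_iw'_{i+g}$, with $L^{-c/2}$ and $W^2$ in place of $\Delta_J$ and $M_J$.

Now
$$U(\omega)V(\tilde\omega)=\sum_{g=1}^{6D}e^{\mathrm i\tilde\omega g}\sum_if_g(i)w_iw_{i+g},\qquad f_g(i)=u(i)v(i+g)e^{\mathrm i(\tilde\omega-\omega)i}.$$
The transform of $f_g$ is a shifted convolution of two transforms bounded by (13). For $\Omega_J<|\nu|\le\pi$, at least one of their arguments is at distance at least $\Omega_J/4$ from $2\pi\mathbb Z$. Hence $|\hat f_g(\nu)|\le9D^2e^{-\Lambda_J}$. Applying (14) and summing over $g$ proves (16).

### D. Frequency Marching

Let $\eta_j=1/(P_j\log^4L)$. Each of $U(\omega)$ and $V(\omega)$ contains an independent standard Gaussian entry with a coefficient of modulus one. Each therefore has modulus below $\eta_j$ with probability at most $\eta_j$. Except with probability $4J/\log^4L$,
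$$|U(\omega)|,\ |V(\omega)|\ge\eta_j\qquad\text{for all }\omega\in\mathcal G_j\text{ at all stages }j. \tag{17}$$

Assume (17), let $j\le k-1$, and put $\varepsilon=\delta_j/\eta_j^2$. Suppose that $P_j\varepsilon\le1/10$. Define the ratios $\varrho=U'/U$ and $\varsigma=V'/V$. By (15) and (16),
$$|\varrho(0)-1|\le\varepsilon,\qquad|\varrho(\omega)\varsigma(\tilde\omega)-1|\le\varepsilon$$
for equal or adjacent grid points. Dividing two of the latter relations shows that the ratio of adjacent values of $\varrho$ is within $3\varepsilon$ of 1. Moving outward from $\omega=0$ gives $|\varrho-1|\le4P_j\varepsilon$ throughout $\mathcal G_j$.

Finally,
$$T-T'=(UT-U'T')/U+(\varrho-1)T',\qquad|T'|\le P_jM_{j+1}.$$
This proves $(\mathrm H_{j+1})$ with
$$\Delta_{j+1}=5P_j^2M_{j+1}\delta_j/\eta_j^2. \tag{18}$$
The condition $P_j\varepsilon\le1/10$ holds whenever this number is at most $1/2$.

### E. Proof of Theorem 2

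The recursion (18) defines deterministic numbers $\Delta_1,\dots,\Delta_{J+1}$, whatever the value of $k$. For large $L$, we have $P_j\le h_j\log^2L$ and $P_{j-1}\le h_j^2\log^2L$. Hence, for $j<J$,
$$\Delta_{j+1}\le(M_jh_j\log L)^Ce^{9\gamma_jD_j}(\Delta_j+e^{-\Lambda}).$$
By (9) and (11), $\Delta_j\le jL^{C_2}e^{-\Lambda/2}$ for $j\le J$, with $C_2$ independent of $C_1$. Choose $C_1=C_2+2$. Then $\Delta_j\le1/L$ for $j\le J$, and
$$\Delta_{J+1}\le e^{-\Lambda_J}(\log L)^C\le1/\log L .$$
All the smallness conditions above are met. Thus $(\mathrm H_k)$ holds on the events (12) and (17). For each admissible $i_*$, these events fail with total probability $O(J/\log^4L)$.

For part (i), $\mathcal G_J$ contains every frequency of period $P_J$, and $v_J(i_*)=1$. Fourier inversion of $(\mathrm H_{J+1})$ gives $|w_{i_*}-w'_{i_*}|\le1/\log L$. Since $|w'_{i_*}|\le W$, the failure event contributes $O(J/\log^2L)$ to the mean squared error. The excluded positions contribute $O(D_1W^2/L)$ on average. Hence $\mathcal E\le1/\log L$.

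For part (ii), choose at least $L/(4D_k)$ admissible positions spaced $3D_k$ apart. Their windows $u_k$ are disjoint. The corresponding values $U(0)$ are therefore independent centered Gaussian variables with variance at least 1. By (15), each is estimated to within $\delta_k\le\Delta_{k+1}\le1/L$ with probability $1-o(1)$, so its sign is recovered with probability $1-o(1)$. Independence and Fano's inequality give
$$\mathcal I\ge(\log2-o(1))\frac{L}{4D_k}=L^{1-2^{-k}-o(1)}.\qquad\blacksquare$$

## V. Privacy Analysis

In Theorems 3 and 4, A1–A3 hold, $\theta\in(0,1)$ is fixed, and $\sigma\to\infty$ with
$$\exp((\log\sigma)^\theta)\le L\le\sigma^{1/\theta}. \tag{19}$$

### A. Leakage Exponents and Reconstruction Threshold

**Theorem 3:** Suppose in addition that $L=\sigma^{o(1)}$. Fix an integer $k\ge1$ and $\alpha\in(2k,2k+2)$. If $N=\lceil\sigma^\alpha\rceil$, then
$$\mathcal I=L^{1-2^{-k}+o(1)}.$$

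*Proof:* Apply Theorem 1 with $n$ the smallest power of two that is at least $L$. By (19), $(k\log\sigma)^{Ck}=L^{o(1)}$. The terms containing $N$ tend to zero, because $n=\sigma^{o(1)}$, $\alpha<2k+2$, and $n^2/\log\sigma\to\infty$. For the lower bound, $N\ge L^C\sigma^{2k}$ for large $\sigma$, so Theorem 2(ii) applies. ■

**Theorem 4:** For every fixed $\epsilon>0$,
$$\mathcal E\to\begin{cases}1,&\text{if }N\le\sigma^{(2-\epsilon)\log_2\log L},\\[2pt]0,&\text{if }N\ge\sigma^{(2+\epsilon)\log_2\log L}.\end{cases}$$

*Proof:* The second case follows from Theorem 2(i), since $L^C\le\sigma^{C/\theta}$.

For the first case, let $n$ be the largest power of two not exceeding $\min\{L,\sigma^{1/\log\log\sigma}\}$, and set
$$k=\lfloor\log_2\log n-3\log_2\log\log\sigma\rfloor .$$
By (19), $k=(1-o(1))\log_2\log L$. We have
$$n^{-2^{-k}}\le e^{-(\log\log\sigma)^3},\qquad(k\log\sigma)^{Ck}=e^{O((\log\log\sigma)^2)},$$
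and
$$(3n^3/\sigma^2)^{k+1}=\sigma^{-(2-o(1))\log_2\log L}.$$
Also, $Ne^{-n^2/4}\to0$. Theorem 1 gives $\mathcal I/L\to0$, and (2) gives $\mathcal E\to1$. ■

### B. Adaptive Protocols

Theorem 1 holds for every distribution of bounded vectors. It therefore applies to protocols whose states evolve, provided each state is held fixed while it is being repeated.

**Corollary 1:** Fix $\alpha>0$, let $\sigma$ be large, and let $L\ge\sigma^{1/3}$. Suppose a protocol forms $Q$ vectors in $[-\log\sigma,\log\sigma]^L$ in succession. Each may depend on the agents' private data $X$ and on all earlier randomness. Each is sent a fixed number $N\le\sigma^\alpha$ of times under A1 and A2, with fresh selections and noise. Then
$$I(X;\text{all messages})\le QL\sigma^{-c}$$
for some $c=c(\alpha)>0$.

*Proof:* Apply Theorem 1 with $k=\lceil\alpha\rceil$ and a power of two $n\in(\sigma^{1/3}/2,\sigma^{1/3}]$. It bounds the leakage about one vector by $L\sigma^{-c}$, whatever the law of that vector. Given the vector, its messages are independent of $X$ and of earlier messages. Conditioning on the earlier messages and using the chain rule proves the claim. ■

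For $N=\lfloor\sigma^\alpha\rfloor$ with $\alpha>2$, neighbors recover each transmitted state with vanishing mean squared error. A consensus run with $K$ agents and $M$ iterations, implemented in this way with independent selections at each agent, has $Q=KM$.

*Remark 1:* Theorem 4 also holds when each message contains exactly $\lfloor pL\rfloor$ uniformly chosen entries. By randomly discarding entries, such a message can be simulated from one with selection probability $(1+p)/2$, and it can simulate one with probability $p/2$. Each simulation fails with probability at most $e^{-cL}$, independently of $\mathbf w$. At the sample sizes in question $Ne^{-cL}\to0$, and the threshold does not depend on $p$.

*Remark 2:* The protection requires noise that persists. Suppose the $m$th message about $\mathbf w$ has noise standard deviation at most $\sigma\psi^m$, with $\psi\in(0,1)$ fixed. After $O(\log(\sigma L))$ messages, this is below $L^{-5}$. Consider the next $\lceil3p^{-2}\log L\rceil$ messages. With probability $1-O(1/L)$, the entries of $\mathbf w$ are at least $L^{-3}$ apart, all noise samples are below $L^{-4}$, and every adjacent pair of entries appears together in some message. The received values then cluster at the entries, and their order within the messages determines the order of the clusters.

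The perturbation in [1, eq. (9)] decays geometrically, so our privacy guarantees do not apply to that protocol as published. They also do not cover a circular selection schedule or an adversary that knows the selection.

## VI. Conclusions

This paper quantified the privacy gained by hiding the selection matrices when a Gaussian vector is sent repeatedly with random selection and large constant-variance noise. In the range (19), the eavesdropper needs $\sigma^{(2+o(1))\log_2\log L}$ messages, whereas a neighbor needs on the order of $\sigma^2$. When also $L=\sigma^{o(1)}$, the leakage from polynomially many messages follows the exponents $1-2^{-k}$. Every fixed positive communication saving gives the same exponents. The results are asymptotic, and the constants in the proofs are too large to give guarantees at small noise levels or short vector lengths.
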